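# Dissipative on Average, but without Equilibrium: Condensation in Mean-Field Langevin Training of ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipativity on average bounds the second moments of a particle system uniformly in time and in the number $N$ of particles. We ask whether it also gives the mean-field equation an equilibrium. We answer this for Langevin training of a two-layer ReLU network with squared loss, weight decay and finitely many data points, which is always dissipative on average. If the inputs span at most four dimensions, a stationary solution exists at every positive temperature. In every dimension $d\ge5$, there are data for which none exists at low temperature. The mean-field flow, started with finite entropy and second moment, then converges in relative entropy to a law with power-law tails, but has no limit point in $\mathcal W_2$. When the zero-temperature optimum is nondegenerate, we give an exact criterion: one of its neurons survives at low temperature as a single particle of norm of order $\sqrt N$ if and only if four linearly independent inputs lie on its kink.

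## 1 Introduction

A wide two-layer network trained by noisy gradient descent is a system of interacting particles, and its long-run behavior is usually read off from the equilibrium of a mean-field equation. Karimi, Hsieh and Krause [1] connect particle algorithms with such equations through their limit sets in Wasserstein space. Their stability condition is that the drift be *dissipative on average*:
$$\int\langle\theta,b(\theta,\mu)\rangle\,\mu(d\theta)\le-\alpha\int|\theta|^2\,\mu(d\theta)+\beta .$$

In their neural network application the activation is bounded, and weight decay confines each neuron separately. For a ReLU network with both layers trained, the averaged condition still holds, by Euler's identity. A single neuron, however, can escape if the residual cancels the weight decay in its direction. This leads to the question:

> *When only the average is confined, does the mean-field dynamics have an equilibrium, and what do the particles converge to?*

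**Contributions.** The data are fixed throughout, and the width tends to infinity.

1. For all data, we split the limiting network into a *bulk* and a *condensate*. A stationary solution exists exactly when the condensate vanishes (Theorem 1). The same pair describes the mean-field flow and the particle equilibria (Theorems 2 and 3).
2. For a nondegenerate zero-temperature optimum, we determine which neurons condense at low temperature (Theorem 4).
3. We show that the critical dimension is five, and that low-temperature condensation is likely for Gaussian inputs in high dimension, given enough samples, labels of both signs and small weight decay (Section 4).

**Related work.** Under boundedness or Lipschitz conditions on the neurons, mean-field Langevin dynamics converges to a unique equilibrium [2, 3], at an exponential rate [4, 5]. Propagation of chaos is then uniform in time [6], and log-Sobolev inequalities are uniform in $N$ [7]. The univariate ReLU analysis of [8] uses truncated neurons. The long-run results of [9] hold in $\mathcal W_p$ for $p<2$, and in $\mathcal W_2$ under uniform integrability. We show that for untruncated ReLU networks the equilibrium, uniform integrability and uniform functional inequalities can all fail.

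The closest work is by van Meegen and Sompolinsky [10]. Using statistical-physics calculations and simulations, they found that Bayesian ReLU networks in mean-field scaling encode a task in a few outlier neurons. That picture is theirs. To our knowledge, the rigorous limit theorems, the four-point criterion, the critical dimension and the absence of a stationary solution are new.

We also borrow three ideas. The zero-temperature dual problem is that of [11, 12]. Unattained entropy minima and their description by normal cones appear in [13, 14]. Condensation through one large summand is familiar from zero-range processes and related models [15, 16, 17].

## 2 The Model

Fix inputs $z_1,\dots,z_n\in\mathbb R^d$, labels $y\in\mathbb R^n$, a weight decay $\lambda>0$ and a temperature $\tau>0$. Put $T=\tau/\lambda$. For a neuron $\theta=(a,w)\in\mathbb R^{1+d}$ and a law $\mu\in\mathcal P_2(\mathbb R^{1+d})$, set
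$$\varphi(\theta)=\big(a\langle w,z_j\rangle_+\big)_{j\le n},\qquad f_\mu=\int\varphi\,d\mu,\qquad M_2(\mu)=\int|\theta|^2d\mu .$$
The drift is $b(\theta,\mu)=\nabla_\theta\langle y-f_\mu,\varphi(\theta)\rangle-\lambda\theta$, where the derivative of $x_+$ at $0$ is taken to be $0$. The mean-field equation is
$$\partial_t\mu_t=\nabla\cdot\big(\tau\nabla\mu_t-b(\cdot,\mu_t)\mu_t\big).\tag{MFL}$$
A *solution* is a $\mathcal W_2$-continuous curve in $\mathcal P_2$ that satisfies (MFL) in distributions. It is *stationary* if it is constant.

The $N$-particle Langevin system, with empirical measure $\hat\mu$, has invariant law
$$\Pi_N(d\theta^1\cdots d\theta^N)\propto\exp\Big(-\frac N{2\tau}|f_{\hat\mu}-y|^2-\frac\lambda{2\tau}\sum_i|\theta^i|^2\Big)d\theta^1\cdots d\theta^N.\tag{Gibbs}$$
Since $\varphi$ is positively $2$-homogeneous, $b$ is dissipative on average:
$$\int\langle\theta,b(\theta,\mu)\rangle\,d\mu=2\langle y-f_\mu,f_\mu\rangle-\lambda M_2(\mu)\le\tfrac12|y|^2-\lambda M_2(\mu).\tag{1}$$

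**Residuals and active directions.** For $s\in\mathbb R^n$, let
$$U_s(\theta)=\tfrac12|\theta|^2-\langle s,\varphi(\theta)\rangle,\qquad Z(s)=\int e^{-U_s/T}d\theta,$$
and let $\mu_s=Z(s)^{-1}e^{-U_s/T}d\theta$ when $Z(s)<\infty$. Then $b(\cdot,\mu)=-\lambda\nabla U_s$ for the scaled residual $s=(y-f_\mu)/\lambda$.

A *direction* is a neuron $\omega=(\sigma,u)$ with $\sigma=\pm1$ and $|u|=1$. Define
$$\mathcal K=\{s:\langle s,\varphi(\omega)\rangle\le1\text{ for all directions }\omega\},\qquad A(s)=\{\omega:\langle s,\varphi(\omega)\rangle=1\}.$$
For $s\in\mathcal K$, the elements of $A(s)$ are the *active* directions. Along them the residual exactly cancels the weight decay.

**Pinning.** An input $z_j$ is *on the kink* of $\omega$ if $\langle u,z_j\rangle=0$. Let $E_\omega$ be the span of these inputs. For $\omega\in A(s)$ and $h\in u^\perp$, put
$$q_\omega(h)=-\frac{d}{dt}\Big|_{t=0^+}\langle s,\varphi(\sigma,u+th)\rangle .$$
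This function is piecewise linear and nonnegative (Lemma A.1). The *pinning number* $k(\omega)$ is the codimension of its zero set in $u^\perp$.

We call $\omega$ *strictly pinned* if $q_\omega>0$ on $E_\omega\setminus\{0\}$. In that case $k(\omega)=\dim E_\omega$. Finally, let
$$\mathcal K_4=\{s\in\mathcal K:\ k(\omega)\ge4\text{ for all }\omega\in A(s)\}.$$

The number four arises as follows. At distance $r$ along an active direction, a neuron is confined to width $1/r$ in each of $k$ pinned coordinates. Its radial density is therefore of order $r^{-k}$, which has a second moment exactly when $k>3$. Lemma A.2 makes this precise: $\mu_s$ exists and lies in $\mathcal P_2$ if and only if $s\in\mathcal K_4$.

## 3 Main Results

**Theorem 1 (Bulk and condensate).** *There is exactly one $s_*\in\mathcal K_4$ such that, with $\mu_*=\mu_{s_*}$,*
$$\Delta:=y-\lambda s_*-f_{\mu_*}=\sum_{\omega\in A(s_*)}c_\omega\varphi(\omega)\quad\text{for some }c_\omega\ge0 .\tag{2}$$
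*Moreover:*

1. *(MFL) has a stationary solution if and only if $\Delta=0$. It is then unique and equal to $\mu_*$.*
2. *$\Delta=0$ if the inputs span at most four dimensions. The same holds if $\tau>C|y|^2$, where $C$ depends only on the inputs.*
3. *If $\Delta\ne0$, then $\mu_*(|\theta|>r)\asymp r^{1-k}$ as $r\to\infty$, where $k=\min_{\omega\in A(s_*)}k(\omega)\ge4$.*

We call $\mu_*$ the *bulk* and $\Delta$ the *condensate*. Put
$$f_*=f_{\mu_*}+\Delta,\qquad m_\infty=2\langle s_*,\Delta\rangle=2\sum_\omega c_\omega .$$
Thus $m_\infty>0$ exactly when $\Delta\neq0$.

**Theorem 2 (The mean-field flow).** *Let $\mu_0\in\mathcal P_2$ have finite entropy. Then (MFL) has a global solution starting at $\mu_0$, and every such solution satisfies*
$$\mathrm{KL}(\mu_t\,|\,\mu_*)\to0,\qquad f_{\mu_t}\to f_*,\qquad M_2(\mu_t)\to M_2(\mu_*)+m_\infty .$$
*If $\Delta\neq0$, the solution is bounded in $\mathcal W_2$ but its $\mathcal W_2$ limit set is empty.*

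Call the condensate *regular* if $\Delta\ne0$, the vectors $\varphi(\omega)$ with $\omega\in A(s_*)$ are linearly independent, and every $c_\omega$ is positive.

**Theorem 3 (The particles).** *The following limits hold in probability under $\Pi_N$ as $N\to\infty$.*

1. *For all data, $\mathcal W_p(\hat\mu,\mu_*)\to0$ for $1\le p<2$, while $f_{\hat\mu}\to f_*$ and $M_2(\hat\mu)\to M_2(\mu_*)+m_\infty$.*
2. *If the condensate is regular, there are distinct random indices $i_\omega$, $\omega\in A(s_*)$, with*
$$\theta^{i_\omega}/\sqrt N\to\sqrt{c_\omega}\,\omega .$$
*The largest norm among the other neurons is $O(N^{1/3})$ in probability, and their empirical measure tends to $\mu_*$ in $\mathcal W_2$.*

*In the second case, the Poincaré constant of $\Pi_N$ is at least $cN$ for large $N$, with $c>0$.*

It remains to decide when condensation occurs. Let $s_0$ be the Euclidean projection of $y/\lambda$ onto $\mathcal K$, and let $f_0=y-\lambda s_0$. Completing the square gives
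$$\tfrac12|f_\mu-y|^2+\tfrac\lambda2M_2(\mu)=\text{const}+\tfrac12|f_\mu-f_0|^2+\lambda\int U_{s_0}d\mu .$$
The optimal networks at zero temperature have output $f_0$ and use only directions in $A(s_0)=\{\omega_1,\dots,\omega_p\}$. We call this optimum *nondegenerate* if the $\varphi(\omega_l)$ are linearly independent, $f_0=\sum_lc_l^0\varphi(\omega_l)$ with all $c_l^0>0$, and each $\omega_l$ is strictly pinned.

**Theorem 4 (The four-point rule).** *Suppose the zero-temperature optimum is nondegenerate, and let $L=\{l:\dim E_{\omega_l}\ge4\}$. For all sufficiently small $\tau>0$:*

1. *If $L=\emptyset$, then (MFL) has a stationary solution.*
2. *If $L\ne\emptyset$, it has none, and the condensate is regular with exactly one direction for each $l\in L$. As $\tau\to0$, this direction tends to $\omega_l$ and its coefficient tends to $c_l^0$.*

## 4 Applications

### 4.1 The Critical Dimension

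**Corollary 1.** *For $d\le4$, (MFL) always has a stationary solution. For $d\ge5$, $y=(1,-1,-1,-1,-1)$ and $\lambda<1$, there is a nonempty open set of inputs $(z_1,\dots,z_5)$ for which, at all sufficiently low temperatures, it has none and the condensate is a single neuron.*

### 4.2 Random Inputs

**Corollary 2.** *Fix nonzero labels of both signs, and let $\lambda<\min(|y_+|,|y_-|)$, where $y_\pm$ are the positive and negative parts of $y$. Let $n'$ be the size of the larger sign class, and draw the inputs independently from $\mathcal N(0,I_d/d)$. Then*
$$\liminf_{d\to\infty}\ \mathbb P\big(\text{the condensate is regular for all small }\tau\big)\ \ge\ 1-2^{-n'}\sum_{i=0}^3\binom{n'}i .$$

For $n'=20$, the right-hand side exceeds $0.998$.

### 4.3 Smooth Activations

Smoothing the kink need not restore the equilibrium.

**Proposition 1.** *Replace $x_+$ by $\log(1+e^x)$. There are two inputs in $\mathbb R^2$ such that, for every $\lambda,\tau>0$, some choice of labels leaves (MFL) without a stationary solution.*

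## 5 Conclusion

Dissipativity on average gives boundedness in $\mathcal W_2$, but for ReLU networks it does not give compactness. A vanishing fraction of the neurons can carry a fixed part of the output.

Our drift is not globally Lipschitz, so this does not contradict the fixed-$N$ theorem of [1]. We treat neither time discretization nor sample sizes that grow with $N$. We count the condensed neurons only when the condensate is regular.

## References

[1] M. R. Karimi, Y.-P. Hsieh, A. Krause. Stochastic approximation algorithms for systems of interacting particles. *NeurIPS*, 2023.

[2] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.

[3] K. Hu, Z. Ren, D. Šiška, Ł. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.

[4] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022.

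[5] A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.

[6] F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.

[7] S. Chewi, A. Nitanda, M. S. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.

[8] A. Shevchenko, V. Kungurtsev, M. Mondelli. Mean-field analysis of piecewise linear solutions for wide ReLU networks. *JMLR*, 2022.

[9] P. Bianchi, W. Hachem, V. Priser. Long run convergence of discrete-time interacting particle systems of the McKean–Vlasov type. arXiv:2403.17472.

[10] A. van Meegen, H. Sompolinsky. Coding schemes in neural networks learning classification tasks. *Nature Communications*, 2025.

[11] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[12] M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.

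[13] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.

[14] C. D. Hauck, C. D. Levermore, A. L. Tits. Convex duality and entropy-based moment closures: characterizing degenerate densities. *SIAM J. Control Optim.*, 2008.

[15] S. Grosskinsky, G. M. Schütz, H. Spohn. Condensation in the zero range process: stationary and dynamical properties. *J. Stat. Phys.*, 2003.

[16] I. Armendáriz, M. Loulakis. Thermodynamic limit for the invariant measures in supercritical zero range processes. *Probab. Theory Related Fields*, 2009.

[17] S. Chatterjee. A note about the uniform distribution on the intersection of a simplex and a sphere. *J. Topol. Anal.*, 2017.

[18] V. I. Bogachev, N. V. Krylov, M. Röckner, S. V. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. AMS, 2015.

[19] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

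## A Properties of the One-Neuron Gibbs Laws

Constants $c,C>0$ may change from line to line and never depend on $N$. With $g_s(w)=\sum_js_j\langle w,z_j\rangle_+$, we have
$$U_s(a,w)=\tfrac12\big(a-g_s(w)\big)^2+\tfrac12\big(|w|^2-g_s(w)^2\big).$$
If $s\notin\mathcal K$, then $U_s<0$ on an open cone and $Z(s)=\infty$. If $s\in\mathcal K$, then $U_s\ge0$, with zeros only at the origin and on the rays through $A(s)$.

Around a direction $\omega=(\sigma,u)$ we use the volume-preserving coordinates
$$\theta=\big(\sigma(r+\alpha),\ ru+h\big),\qquad r,\alpha\in\mathbb R,\quad h\in u^\perp .$$
Let $C_\omega=\{|\alpha|<\delta r,\ |h|<\delta r\}$ and $Y_\omega=r^2\mathbf 1_{C_\omega}$.

**Lemma A.1.** *Let $s\in\mathcal K$. Then $A(s)$ is finite. For all sufficiently small $\delta\le\frac12$, the cones $C_\omega$, $\omega\in A(s)$, are disjoint and the following hold.*

1. *We have $q_\omega\ge0$, and there is a map $e_\omega$ with $|e_\omega(h)|\le C|h|$ such that, on $C_\omega$,*
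$$\varphi(\theta)=(r+\alpha)\big(r\varphi(\omega)+e_\omega(h)\big),\qquad U_s(\theta)=\tfrac12\alpha^2+\tfrac12|h|^2+(r+\alpha)q_\omega(h).\tag{A.1}$$
2. *Outside the cones, $U_s\ge c|\theta|^2$.*
3. *The remainder $R=\varphi-\sum_{\omega\in A(s)}Y_\omega\varphi(\omega)$ satisfies $|R|^2\le C|\theta|^2U_s$.*
4. *The value $q_\omega(h)$ depends only on the projection of $h$ onto $E_\omega$, and $k(\omega)\le\dim E_\omega<\dim\operatorname{span}(z_1,\dots,z_n)$.*

*Proof.* Let the $j$th entry of $e_\omega(h)$ be $\sigma\langle h,z_j\rangle$, $\sigma\langle h,z_j\rangle_+$ or $0$, according as $\langle u,z_j\rangle$ is positive, zero or negative. For small $\delta$, the inputs off the kink keep their sign on $C_\omega$, which gives the formula for $\varphi$.

Since $q_\omega=-\langle s,e_\omega\rangle$, we get $\langle s,\varphi(\theta)\rangle=(r+\alpha)(r-q_\omega(h))$, and the formula for $U_s$ follows. Letting $r\to\infty$ in $U_s\ge0$ shows that $q_\omega\ge0$. Hence $\omega$ is the only active direction in $C_\omega$, and the compact set $A(s)$ is finite.

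Item 2 follows from homogeneity and compactness, and it gives item 3 outside the cones. On $C_\omega$, (A.1) gives $|R|\le Cr(|\alpha|+|h|)$, which gives item 3 there.

Finally, $q_\omega(h)$ is the sum of a function of the $E_\omega$-component of $h$ and a linear function of the orthogonal component. The latter vanishes because $q_\omega\ge0$. Since $\varphi(\omega)\ne0$, some input lies outside $u^\perp\supseteq E_\omega$. ∎

**Lemma A.2.** *Let $s\in\mathcal K$, $\omega\in A(s)$ and $k=k(\omega)$. For large $r$,*
$$\int_{\mathbb R\times u^\perp}e^{-(\alpha^2+|h|^2+rq_\omega(h))/(2T)}d\alpha\,dh\le Cr^{-k},\qquad\int_{|\alpha|\le1,\,|h|\le2}e^{-U_s/T}d\alpha\,dh\ge cr^{-k}.\tag{A.2}$$
*Consequently, for $s\in\mathbb R^n$, the integral $\int|\theta|^2e^{-U_s/T}d\theta$ is finite if and only if $s\in\mathcal K_4$.*

*Proof.* Cover $u^\perp$ by finitely many polyhedral cones on which $q_\omega$ is linear. In one such cone, let $F$ be the face where $q_\omega=0$. Write $h$ as a nonnegative combination of the cone's generators. Each generator outside $F$ has $q_\omega>0$, so
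$$q_\omega(h)\ge c\operatorname{dist}(h,\operatorname{span}F).$$
Integrating along and across $\operatorname{span}F$ gives the bound $Cr^{-\operatorname{codim}F}\le Cr^{-k}$.

For the lower bound, take a face $F$ of codimension $k$. On the $1/r$-neighborhood of $F\cap\{|h|\le1\}$ we have $rq_\omega\le C$, and this neighborhood has volume at least $cr^{-k}$.

On $C_\omega$ we have $r+\alpha\ge r/2$ and $r\le|\theta|\le2r$. Thus the $r$-marginal of $e^{-U_s/T}\mathbf 1_{C_\omega}$ is of order $r^{-k}$. Together with Lemma A.1(2), this proves the last claim. ∎

Define the free energy of a law $\mu$ with density $\rho$, and the dual function, by
$$\mathcal F(\mu)=\tfrac12|f_\mu-y|^2+\tfrac\lambda2M_2(\mu)+\tau\int\rho\log\rho,\qquad D(s)=\langle s,y\rangle-\tfrac\lambda2|s|^2-T\log Z(s).$$

**Lemma A.3.** *The function $\Lambda(s)=\log(Z(s)/Z(0))$ is convex, lower semicontinuous, nonnegative and independent of $T$. For $s\in\mathcal K_4$, the variable $U_s/T$ has the $\mathrm{Gamma}(\frac{d+1}2,1)$ law under $\mu_s$, and*
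$$M_2(\mu_s)=T(d+1)+2\langle s,f_{\mu_s}\rangle,\tag{A.3}$$
$$\mathcal F(\mu)=\lambda D(s)+\tfrac12|f_\mu-y+\lambda s|^2+\tau\,\mathrm{KL}(\mu\,|\,\mu_s)\qquad(\mu\in\mathcal P_2).\tag{A.4}$$

*Proof.* By homogeneity and oddness in $a$, we have $\Lambda(s)=\log\mathbb E\cosh\langle s,\varphi(\xi)\rangle$ for a standard Gaussian $\xi$. Hölder's inequality and Fatou's lemma give the first claims.

Scaling gives $\int e^{-tU_s/T}d\theta=t^{-(d+1)/2}Z(s)$ for $t>0$. This identifies the Gamma law, and its mean gives (A.3). Expanding the square and the relative entropy gives (A.4). ∎

## B The Main Theorems

### B.1 Proof of Theorem 1

We construct $s_*$ as the maximizer of $D$, prove that (2) determines it, and then identify the stationary solutions.

**§ Existence.** By Lemma A.3, $D$ is upper semicontinuous and tends to $-\infty$ at infinity. It therefore has a maximizer $s$, necessarily in $\mathcal K$.

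For $0<t<1$, the point $ts$ has no active direction. The concave function $t\mapsto D(ts)$ is maximal at $1$, so its derivative is nonnegative. This gives $\langle s,f_{\mu_{ts}}\rangle\le\langle s,y\rangle$. By (A.3), $M_2(\mu_{ts})$ stays bounded as $t\uparrow1$. Also $Z(ts)\le\max(Z(0),Z(s))$. Fatou's lemma and Lemma A.2 now give $s\in\mathcal K_4$.

Let $s'\in t\mathcal K$ with $0<t<1$. Along the segment from $s$ to $s'$, the integrand of $Z$ is at most $e^{-U_s/T}+e^{-U_{s'}/T}$, which has a finite second moment. We may therefore differentiate at $s$, and obtain $\langle s'-s,\Delta\rangle\le0$ for $\Delta=y-\lambda s-f_{\mu_s}$. By continuity, this holds for all $s'\in\mathcal K$.

If $\Delta\neq0$, then $\langle s,\Delta\rangle>0$, because $0$ is interior to $\mathcal K$. By the bipolar theorem, $\Delta/\langle s,\Delta\rangle$ is a convex combination of vectors $\varphi(\omega)$. Pairing with $s$ shows that only active directions occur. This proves (2).

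**§ Uniqueness.** If $(s,\Delta)$ and $(s',\Delta')$ both satisfy (2), then
$$0=\lambda|s-s'|^2+\langle s-s',f_{\mu_s}-f_{\mu_{s'}}\rangle+\langle s-s',\Delta\rangle+\langle s'-s,\Delta'\rangle.\tag{B.1}$$
The second term equals $T\,\mathrm{KL}(\mu_s|\mu_{s'})+T\,\mathrm{KL}(\mu_{s'}|\mu_s)$. The last two are nonnegative by the definition of active directions. Hence $s=s'$.

**§ Stationary solutions.** We use [18, Theorem 3.1.2]. It states that if a probability measure $\mu$ solves $\nabla\cdot(\tau\nabla\mu-b\mu)=0$ with $b\in L^2(\mu)$, then $\mu$ has a density $\rho\in W^{1,1}$, and $\tau\nabla\rho/\rho$ is the $L^2(\mu)$-projection of $b$ onto the closure of the gradients of test functions.

Let $\mu$ be stationary and $s=(y-f_\mu)/\lambda$. Since $|U_s|\le C|\theta|^2$ and $|\nabla U_s|\le C|\theta|$, truncation and mollification show that $b=-\lambda\nabla U_s$ lies in that closure. Thus $\nabla(\rho e^{U_s/T})=0$, and $\mu=\mu_s$.

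It follows that $s\in\mathcal K_4$ satisfies (2) with $\Delta=0$, so $s=s_*$. Conversely, if $\Delta=0$, then $b(\cdot,\mu_*)=-\lambda\nabla U_{s_*}$ and $\mu_*$ is stationary.

**§ The remaining claims.** If the inputs span at most four dimensions, every pinning number is at most three by Lemma A.1(4). Hence $A(s_*)=\emptyset$.

Next, $D(s_*)\ge D(0)$ gives $\tau\Lambda(s_*)\le|y|^2/2$. If $A(s)\neq\emptyset$, equivalence of norms on the finite-dimensional space of functions $\langle s,\varphi\rangle$ gives
$$e^{\Lambda(s)}\ge1+\tfrac12\mathbb E\langle s,\varphi(\xi)\rangle^2\ge1+c,$$
where $c$ depends only on the inputs. This proves item 2. Item 3 follows by integrating the radial density in Lemma A.2. ∎

### B.2 Proof of Theorem 2

**§ Existence and stability.** Fix a finite time horizon and a radius $\varrho$. For a continuous path $s(\cdot)$ in the ball of radius $\varrho$, consider
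$$d\theta_t=-\lambda\nabla U_{s(t)}(\theta_t)\,dt+\sqrt{2\tau}\,dB_t,\qquad\theta_0\sim\mu_0 .$$
The drift is measurable with linear growth, so there is a unique weak solution. Grönwall's inequality gives $\sup_t|\theta_t|\le C(|\theta_0|+\sup_t|B_t|)$. Hence, uniformly in $s(\cdot)$, the variables $|\theta_t|^2$ are uniformly integrable and $t\mapsto\theta_t$ is continuous in $L^2$. By Girsanov's theorem, the relative entropy between two such solutions is at most $C\|s-s'\|_\infty^2$.

Send $s(\cdot)$ to the projection of $(y-\mathbb E\varphi(\theta_t))/\lambda$ onto the ball. This map is continuous with relatively compact range, so Schauder's theorem gives a fixed point. Projection multiplies the residual by a number in $(0,1]$, which preserves the upper bound in (1). Therefore
$$\tfrac d{dt}M_2(\mu_t)\le|y|^2+2\tau(d+1)-2\lambda M_2(\mu_t).\tag{B.2}$$
The resulting bound does not depend on $\varrho$, so the projection is inactive for large $\varrho$. Concatenation gives a global solution. By a cutoff argument, (B.2) holds for every solution.

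**§ Dissipation.** A Fokker–Planck solution with finite initial entropy, locally bounded second moments and drift locally in $L^2(d\mu_t\,dt)$ has locally integrable Fisher information [18, Theorem 7.4.1]. So $\mu_t=\rho_t\,d\theta$ solves the continuity equation with the square-integrable velocity
$$v_t=b(\cdot,\mu_t)-\tau\nabla\log\rho_t .$$
Along such a curve, the entropy is absolutely continuous with derivative $\int\langle\nabla\log\rho_t,v_t\rangle d\mu_t$ [19, Sections 10.1.2 and 10.4]. The analogous formulas for $f_{\mu_t}$ and $M_2(\mu_t)$ follow by truncation and mollification. Together they give
$$\tfrac d{dt}\mathcal F(\mu_t)=-\|v_t\|^2_{L^2(\mu_t)} .$$
By (A.4), $\mathcal F\ge\lambda D(s_*)$. Hence $\|v_{t_j}\|_{L^2(\mu_{t_j})}\to0$ along some sequence $t_j\to\infty$.

**§ Identifying the limit.** By (B.2), the second moments and the Fisher informations are bounded along this sequence. Apply the Rellich and Sobolev theorems to $\sqrt{\rho_{t_j}}$. After passing to a subsequence, $\rho_{t_j}\to\rho$ in $L^1$ and almost everywhere, with a uniform $L^p$ bound for some $p>1$. We may also assume that $s_j=(y-f_{\mu_{t_j}})/\lambda$ converges to some $s$.

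The entropies converge as well. Indeed, $|x\log x|\le C_\eta(x^{1+\eta}+x^{1-\eta})$. For small $\eta$, the functions $\rho_{t_j}^{1+\eta}$ converge in $L^1$ by interpolation, and $\rho_{t_j}^{1-\eta}$ do so by Hölder's inequality and the moment bound.

Passing to the limit in $\|T\nabla\rho_{t_j}+\rho_{t_j}\nabla U_{s_j}\|_{L^1}\to0$ shows that $\rho\,d\theta=\mu_s$. Fatou's lemma gives $s\in\mathcal K_4$. Moreover,
$$\tau(d+1)-2\lambda\int U_{s_j}d\mu_{t_j}=\int\langle\theta,v_{t_j}\rangle\,d\mu_{t_j}\to0 .$$
Thus $\int U_s\,d\mu_{t_j}\to T(d+1)/2=\int U_s\,d\mu_s$, and so $\mathrm{KL}(\mu_{t_j}|\mu_s)\to0$.

By (A.4), $\mathcal F(\mu_{t_j})\to\lambda D(s)\le\lambda D(s_*)$. Since $\mathcal F(\mu_t)$ is nonincreasing and at least $\lambda D(s_*)$, it tends to $\lambda D(s_*)$. Now (A.4) at $s_*$ gives the first two limits.

The function $U_{s_*}$ has an exponential moment under $\mu_*$, so the Donsker–Varadhan inequality gives $\int U_{s_*}d\mu_t\to\int U_{s_*}d\mu_*$. The third limit follows from
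$$M_2(\mu)=2\int U_{s_*}d\mu+2\langle s_*,f_\mu\rangle.\tag{B.3}$$
Any $\mathcal W_2$ limit point would equal $\mu_*$ and have second moment $M_2(\mu_*)+m_\infty$. This is impossible when $\Delta\ne0$. ∎

### B.3 Proof of Theorem 3

Write $U=U_{s_*}$ and $\mathbb P=\mu_*^{\otimes N}$. Completing the square in (Gibbs) gives
$$\Pi_N=\mathcal Z_N^{-1}G_N\,\mathbb P,\qquad G_N=\exp\Big(-\frac N{2\tau}|f_{\hat\mu}-f_*|^2\Big)\le1 .\tag{B.4}$$
A crude lower bound on $\mathcal Z_N$ proves item 1. For item 2 we sharpen that bound, find a large neuron in each active cone, and integrate these neurons out.

**§ The bulk.** For each $c_\omega>0$, place one neuron at bounded distance from $\sqrt{Nc_\omega}\,\omega$. By (A.2), this has at least polynomially small probability. The law of large numbers for the other neurons then gives $f_{\hat\mu}=f_*+o(1)$. Hence $\mathcal Z_N\ge e^{-o(N)}$, and (B.4) shows that $f_{\hat\mu}\to f_*$ under $\Pi_N$.

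Let $\psi$ be measurable with $|\psi|\le C(1+U)$. It has an exponential moment under $\mu_*$, so Chernoff's bound and (B.4) give
$$\int\psi\,d\hat\mu\to\int\psi\,d\mu_*\quad\text{under }\Pi_N.\tag{B.5}$$
This gives weak convergence and, by (B.3), the limit of $M_2(\hat\mu)$. Convergence in $\mathcal W_p$ for $p<2$ follows.

**§ A sharper lower bound.** From now on the condensate is regular. Index the active directions by $l=1,\dots,p$, with cones $C_l$, functions $Y_l$, coefficients $c_l$ and pinning numbers $k_l$. We claim that
$$\mathcal Z_N\ge c\,\zeta_N,\qquad\zeta_N:=\prod_lN^{1-k_l/2}.\tag{B.6}$$

By Lemma A.1(3), $|R|^2e^{-U/T}\le C|\theta|^2e^{-U/(2T)}$. Thus $R\in L^2(\mu_*)$, although $\varphi$ need not be. Set $X_l=\sum_{i>p}Y_l(\theta^i)-N\int Y_l\,d\mu_*$. For a large constant $K$ and large $N$, the following hold together with $\mathbb P$-probability at least $\frac12$:
$$\Big|\sum_{i>p}R(\theta^i)-N\!\int\! R\,d\mu_*\Big|\le K\sqrt N,\qquad|X_l|\le\frac{c_lN}2,\qquad\max_{i>p}Y_l(\theta^i)<\frac{c_lN}4\quad(l\le p).$$

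Given these neurons, require $\theta^l\in C_l$ to satisfy
$$\big|r-\sqrt{Nc_l-X_l}\big|\le1,\qquad|\alpha|\le1,\qquad|h|\le2 .$$
By (A.2), this has probability at least $cN^{-k_l/2}$. By (A.1), both $Y_l(\theta^l)+X_l-Nc_l$ and $R(\theta^l)$ are then $O(\sqrt N)$. Hence $N|f_{\hat\mu}-f_*|=O(\sqrt N)$ and $G_N\ge c$.

On this event, $\theta^l$ is the only neuron with $Y_l\ge c_lN/4$. The $N!/(N-p)!$ choices of distinguished indices therefore give disjoint events, which proves (B.6).

**§ Each cone contains a large neuron.** By Cauchy–Schwarz,
$$\int_{|\theta|>K}|R|\,d\hat\mu\le CM_2(\hat\mu)^{1/2}\Big(\int_{|\theta|>K}U\,d\hat\mu\Big)^{1/2}.$$
Letting $N\to\infty$ and then $K\to\infty$ extends (B.5) to $R$. Since $f_{\hat\mu}\to f_*$, linear independence gives
$$\int Y_l\,d\hat\mu\to\int Y_l\,d\mu_*+c_l\quad\text{under }\Pi_N.\tag{B.7}$$

Consider independent variables in $[0,B]$ whose second moments sum to at most $V$. By Bennett's inequality, their sum exceeds its mean by $x$ with probability at most $(eV/(xB))^{x/B}$.

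Apply this to $Y_l\mathbf 1_{\{Y_l\le B\}}$, with $B=\varepsilon N$ and $x=c_lN/2$. Since $k_l\ge4$, we have $\int Y_l^{5/4}d\mu_*<\infty$, so we may take $V=CNB^{3/4}$. We obtain
$$\mathbb P\Big(\int Y_l\,d\hat\mu\ge\int Y_l\,d\mu_*+\frac{c_l}2,\ \ \max_iY_l(\theta^i)\le\varepsilon N\Big)\le\big(C_\varepsilon N^{-1/4}\big)^{c_l/(2\varepsilon)} .$$
Fix $\varepsilon$ so small that this is $o(\zeta_N)$ for every $l$. By (B.4), (B.6) and (B.7), with $\Pi_N$-probability tending to one there are indices $i_l$ with $Y_l(\theta^{i_l})>\varepsilon N$. They are distinct because the cones are disjoint.

**§ Integrating out the large neurons.** We claim that, uniformly in $\theta^{p+1},\dots,\theta^N$,
$$\int G_N\prod_{l\le p}\mathbf 1_{\{Y_l(\theta^l)>\varepsilon N\}}\,\mu_*(d\theta^l)\le C\prod_lN^{-k_l/2}.\tag{B.8}$$
On this region, the density of $\theta^l$ is at most
$$C\exp\Big(-\frac{\alpha_l^2+|h_l|^2+\sqrt{\varepsilon N}\,q_{\omega_l}(h_l)}{2T}\Big).$$
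This bound does not involve $r_l$, and its integral in $(\alpha_l,h_l)$ is $O(N^{-k_l/2})$. It therefore suffices to show that $\int G_N\,dr_1\cdots dr_p\le C$ for fixed $(\alpha_l,h_l)_{l\le p}$.

The vector $t=(r_l^2)_l$ ranges over a product of half-lines. By (A.1), $\Phi(t)=\sum_l\varphi(\theta^l)$ satisfies $\partial_{t_l}\Phi=\varphi(\omega_l)+O(\delta)$. Choose $\delta$ small at the outset. Linear independence then gives $|\Phi(t)-\Phi(t')|\ge c|t-t'|$.

For any vector $v$, the set $\{t:|\Phi(t)-v|\le x\}$ thus has volume at most $Cx^p$. It follows that $\int G_N\,dt\le CN^{p/2}$. Since $dr_l\le dt_l/(2\sqrt{\varepsilon N})$, this proves (B.8).

**§ Concluding the proof.** Let $\mathcal B$ be a permutation-invariant event for $N-p$ neurons. Sum (B.8) over the choices of indices and divide by (B.6). This gives
$$\Pi_N\big(\text{the neurons other than }\theta^{i_1},\dots,\theta^{i_p}\text{ lie in }\mathcal B\big)\le C\mu_*^{\otimes(N-p)}(\mathcal B)+o(1).$$
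The remaining neurons therefore inherit $\mathcal W_2$ convergence and the law of large numbers for each $Y_l$. Since $\mu_*(|\theta|>r)\le Cr^{-3}$, their largest norm is $O(N^{1/3})$ in probability.

Comparing with (B.7) gives $Y_l(\theta^{i_l})/N\to c_l$. By Lemma A.3, $\mathbb P(\max_iU(\theta^i)>\log^2N)=o(\zeta_N)$. So (A.1) shows that the coordinates $\alpha,h$ of $\theta^{i_l}$ are $O(\log N)$ with probability tending to one. This proves item 2.

**§ The Poincaré constant.** Integration by parts and (1) give $\lambda\,\mathbb E_{\Pi_N}|\theta^1|^2\le\frac12|y|^2+\tau(d+1)$. Take $\eta=\sqrt{c_1}/2$ and a Lipschitz function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,\eta]$ and to $1$ on $[2\eta,\infty)$. Let $\psi=\chi(|\theta^1|/\sqrt N)$.

Markov's inequality gives $\Pi_N(|\theta^1|\ge\eta\sqrt N)\le C/N$. Item 2 and exchangeability give $\Pi_N(\psi=1)\ge1/(2N)$ for large $N$. Hence $\operatorname{Var}\psi\ge c/N$, while $\mathbb E|\nabla\psi|^2\le C/N^2$. ∎

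### B.4 Proof of Theorem 4

Write $s_\tau$, $\nu_\tau$ and $\Delta_\tau$ for $s_*$, $\mu_*$ and $\Delta$ at temperature $\tau$. Here $C_l$, $Y_l$ and $R$ are those of Lemma A.1 at $s_0$, and $k_l=\dim E_{\omega_l}$. Constants do not depend on small $\tau$.

**§ Convergence of the residual.** The point $s_0$ maximizes the strongly concave function $D_0(s)=\langle s,y\rangle-\frac\lambda2|s|^2$ on $\mathcal K$. Since $s_\tau$ maximizes $D_0-T\Lambda$ and $\Lambda\ge0$,
$$D_0(s_\tau)\ge D_0(ts_0)-T\Lambda(ts_0)\qquad(0<t<1).$$
Letting $\tau\to0$ and then $t\uparrow1$ shows that $s_\tau\to s_0$.

**§ Stability of pinning.** Fix $\omega_l=(\sigma,u)$, and let $w_E$ be the projection of $w$ onto $E=E_{\omega_l}$. On $C_l$, for every $s$,
$$\sigma g_s(w)=\langle v(s),w\rangle-Q_s(w_E).$$
Here $Q_s=-\langle s,e_{\omega_l}\rangle$, and $v(s)$ is the projection onto $E^\perp$ of $\sigma\sum_{j:\langle u,z_j\rangle>0}s_jz_j$. Lemma A.1(4) gives $v(s_0)=u$. Strict pinning gives $Q_s(w_E)\ge c|w_E|$ for all $s$ near $s_0$.

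Let $s\in\mathcal K$ be near $s_0$, and put $u'=v(s)/|v(s)|$. Evaluating at $w=u'$ shows that $|v(s)|\le1$. The only possible active direction in $C_l$ is $\omega_l(s)=(\sigma,u')$, and if it is active, its pinning number is $k_l$. By compactness, no active direction lies outside the cones.

In the coordinates $(r,\alpha,h)$ around $\omega_l(s)$, the same formula gives
$$U_s\ge\tfrac12\alpha^2+\tfrac12|h|^2+cr|h_E|\quad\text{on }C_l .$$
If $k_l\ge4$, it follows that $\int_{C_l}|\theta|^2e^{-U_s}d\theta\le C$, uniformly in such $s$. Scaling and $\Lambda\ge0$ then give
$$\int Y_l\,d\nu_\tau\le CT\qquad(l\in L).\tag{B.9}$$

**§ Matching coefficients.** For small $\tau$, we can write $\Delta_\tau=\sum_lc_l(\tau)\varphi(\omega_l(s_\tau))$, with $c_l(\tau)\ge0$ and with $c_l(\tau)=0$ for inactive directions. Since $s_\tau\in\mathcal K_4$, the directions with $l\notin L$ are inactive.

By (A.3) and (2),
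$$M_2(\nu_\tau)+2\sum_lc_l(\tau)=T(d+1)+2\langle s_\tau,y-\lambda s_\tau\rangle\le C.$$
Consequently $\int U_{s_0}d\nu_\tau\le T(d+1)/2+C|s_\tau-s_0|\to0$. Lemma A.1(3) and Cauchy–Schwarz give $\int|R|\,d\nu_\tau\to0$. Letting $\tau\to0$ in (2) and using linear independence, we find
$$\int Y_l\,d\nu_\tau+c_l(\tau)\to c_l^0 .$$
For $l\in L$, (B.9) now gives $c_l(\tau)\to c_l^0>0$. For small $\tau$, the active directions are thus exactly the $\omega_l(s_\tau)$ with $l\in L$, and their images under $\varphi$ remain linearly independent. Theorem 1 completes the proof. ∎

## C Proofs of Results for Applications

### C.1 Nearly Orthonormal Inputs

Write the Gram matrix of the inputs as $I+H$, and put $\beta_j=\sum_{i:\,y_iy_j<0}|y_i|\langle z_i,z_j\rangle$.

**Lemma C.1.** *Fix nonzero labels, $\lambda<\min(|y_+|,|y_-|)$ and $\eta>0$. There is $\delta_0>0$, independent of $d$, with the following property. If $0<\|H\|<\delta_0$ and $|\beta_j|>\eta\|H\|$ for all $j$, then the zero-temperature optimum is nondegenerate and has one direction of each sign. The kink of the direction with sign $\sigma$ contains exactly the $z_j$ with $\sigma y_j<0$ and $\beta_j>0$.*

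*Proof.* **The orthonormal limit:** For an active direction $(\sigma,u)$, the vector $u$ lies in the span of the inputs. Otherwise, projecting and normalizing would violate $s\in\mathcal K$. We may therefore work in $\mathbb R^n$, with the columns of $(I+H)^{1/2}$ as inputs. All limits below are as $H\to0$.

The norms $s\mapsto\max_{|w|=1}|g_s(w)|$ converge uniformly on bounded sets to $\max(|s_+|,|s_-|)$. Their unit balls $\mathcal K$ converge in Hausdorff distance, so
$$s:=s_0\to y_+/|y_+|-y_-/|y_-| .$$
At this limit, the active directions are $(\pm1,y_\pm/|y_\pm|)$. For small $H$, every active direction is thus close to one of these two. Since $f_0=y-\lambda s$ has entries of both signs, both signs occur with positive coefficient.

**The kink:** We treat the positive sign, as the other is symmetric. Near $y_+/|y_+|$,
$$g_s(w)=\langle v,w\rangle-\sum_{j:\,y_j<0}|s_j|\langle w,z_j\rangle_+,\qquad v=\sum_{i:\,y_i>0}s_iz_i .$$
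This function is concave. Two distinct active unit vectors would have a midpoint $w$ with $g_s(w)\ge1>|w|$, so the active vector $u$ is unique.

Since $q_\omega\ge0$, the vector $u$ is a supergradient of this function at $u$. Hence
$$u=v-\sum_{j:\,y_j<0}t_jz_j,\qquad0\le t_j\le|s_j|,$$
where $t_j=0$ if $\langle u,z_j\rangle<0$, and $t_j=|s_j|$ if $\langle u,z_j\rangle>0$.

Because $u-v\to0$, we have $t\to0$. Thus $t_j<|s_j|$, $\langle u,z_j\rangle\le0$ and $t_j\langle u,z_j\rangle=0$. Pairing with $z_j$ gives
$$t_j+\langle u,z_j\rangle=\langle v,z_j\rangle-\sum_{j':\,y_{j'}<0}H_{jj'}t_{j'}=\frac{\beta_j}{|y_+|}+o(\|H\|).$$
If $\beta_j<0$, then $z_j$ is off the kink. If $\beta_j>0$, then $z_j$ is on the kink and $0<t_j<|s_j|$. Therefore
$$q_\omega(h)=\sum_{j\text{ on the kink}}\big(|s_j|\langle h,z_j\rangle_+-t_j\langle h,z_j\rangle\big),\tag{C.1}$$
which is positive on $E_\omega\setminus\{0\}$. Finally, the two vectors $\varphi(\omega)$ tend to $\pm y_\pm/|y_\pm|$, so they are linearly independent. ∎

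### C.2 The Critical Dimension

*Proof of Corollary 1.* The case $d\le4$ is Theorem 1(2). For $d\ge5$, apply Lemma C.1 with $\eta=\frac15$.

The conditions $0<\|H\|<\delta_0$ and $\beta_j>\|H\|/5$ for all $j$ define an open set. It contains any five unit vectors with a small common inner product $\gamma>0$, since then $\|H\|=4\gamma$ and $\beta_j\ge\gamma$.

On this set, the positive neuron has four independent inputs on its kink, and the negative neuron has one. Theorem 4 gives the claim. ∎

### C.3 Random Inputs

*Proof of Corollary 2.* As $d\to\infty$, the matrix $\sqrt d\,H$ converges in law to a symmetric matrix with independent, nondegenerate Gaussian entries on and above the diagonal. The hypotheses of Lemma C.1 therefore hold with limiting probability arbitrarily close to one when $\eta$ is small.

Condition on the inputs of the smaller class, choosing either class in case of a tie. The signs of the $\beta_j$ in the other class are then independent and uniform. If at least four are positive, Theorem 4 gives a regular condensate for all small $\tau$. ∎

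### C.4 Smooth Activations

*Proof of Proposition 1.* Apply Lemma C.1 to two unit inputs with a small positive inner product, using auxiliary labels $(1,-1)$ and weight decay $\frac12$. It gives $s\in\mathcal K$ with two active directions. Each has one input $z_j$ on its kink and satisfies (C.1) with $0<t_j<|s_j|$. These properties depend only on $s$ and the inputs.

Now fix any $\lambda,\tau>0$, and mark the objects of the smooth model with a tilde.

**Integrability:** Since $|\tilde\varphi-\varphi|\le C|a|$, we have $\tilde U_s\ge c|\theta|^2-C|\theta|$ outside the two cones. For the same reason, $\tilde Z(s')=\infty$ for $s'\notin\mathcal K$. On each cone, with $x=\langle h,z_j\rangle$,
$$\tilde U_s=\tfrac12\alpha^2+\tfrac12|h|^2+(r+\alpha)\big(|s_j|\log(1+e^x)-t_jx+O(e^{-cr})\big).$$
The function $|s_j|\log(1+e^x)-t_jx$ has a positive minimum. Hence $\tilde\mu_s$ exists and lies in $\mathcal P_2$.

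**No stationary solution:** Choose $\omega\in A(s)$ and set
$$y=\lambda s+\int\tilde\varphi\,d\tilde\mu_s+\varphi(\omega).$$
As in Section B.1, a stationary solution would be $\tilde\mu_{s'}$ for some $s'\in\mathcal K$ with $y=\lambda s'+\int\tilde\varphi\,d\tilde\mu_{s'}$. Identity (B.1) holds for the smooth model with $\Delta=\varphi(\omega)$ and $\Delta'=0$, and it forces $s'=s$. Then $\varphi(\omega)=0$, which contradicts $\langle s,\varphi(\omega)\rangle=1$. ∎
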